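\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EW}{\mathbb{E}_{\mathcal{W}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\eps}{\varepsilon}

\title{Exact low-noise exponents and minimax convergence rates for the binary classification of time-homogeneous SDE paths}
\author{Claude}
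\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for the classification of SDE paths are known, up to logarithmic factors, under a low-noise condition with exponent $\alpha=1$. We determine which exponents can occur and which rate each of them gives. The model is scalar, with unit diffusion coefficient, compactly supported drifts in a known H\"older ball of smoothness $\beta\ge1$, and class probabilities bounded away from zero. Under the low-noise condition alone, with exponent $\alpha\in[0,1]$ and a large enough constant, the minimax excess risk from $N$ paths is of exact order $N^{-(1+\alpha)\beta/(2\beta+1)}$. An exponent $\alpha>1$ forces the Bayes classifier to be constant. We then compute the critical exponent of every model with $\mathcal C^\infty$ drifts and a non-constant Bayes classifier. It equals $\min\{1,\nu+T/T^*\}$, where $T$ is the time horizon and $\nu\in\{0,1/2,1\}$ and $T^*\in[0,\infty]$ are explicit. At interior parameters, this exponent gives the polynomial order of the local minimax risk. In particular, for certain fixed pairs of drifts, the exponent of the optimal rate grows linearly with $T$ up to a critical horizon and is constant afterwards.
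\end{abstract}

\section{Introduction}

We consider a random pair $(X,Y)$ in which $Y\in\{0,1\}$ is a label and $X=(X_t)_{t\in[0,T]}$ is a scalar diffusion process with unknown drift $b_Y$. From $N$ independent copies of $(X,Y)$, one builds a classifier whose error should be close to that of the Bayes classifier. How close it can be depends on the mass that the regression function $\Phi(X)=\P(Y=1\mid X)$ puts near $1/2$. This is measured by the low-noise condition
\begin{equation}\label{eq:MA}
\P_X\left(0<|\Phi(X)-1/2|\le t\right)\le At^{\alpha},\qquad t>0.
\end{equation}
For compactly supported drifts of H\"older smoothness $\beta\ge1$, Ella-Mintsa \cite{EM26b} uses \eqref{eq:MA} with $\alpha=1$ to obtain the rate $\log^4(N)N^{-2\beta/(2\beta+1)}$. In that work, \eqref{eq:MA} is deduced from the assumption that the two drifts differ at the starting point of the paths. We ask how far this result can be improved. Is a logarithm needed when nothing beyond \eqref{eq:MA} is known? Can a larger $\alpha$ give a faster rate? What are the exponent and the rate when the drifts touch at the starting point?

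\subsection{Generality and related works}

Condition \eqref{eq:MA} goes back to Mammen and Tsybakov \cite{MT99}. For features in $\R^d$, Audibert and Tsybakov \cite{AT07} obtained the rate $N^{-(1+\alpha)\beta/(2\beta+d)}$ under a strong density assumption. Their argument needs an estimator of $\Phi(x)$ that concentrates at the optimal scale at almost every $x$. For diffusion paths, the bias of a drift estimator enters through a stochastic integral along the new path. This integral may be large on a rare set of paths, and a priori that set could be the one on which $\Phi$ is near $1/2$.

The classification of diffusion paths was studied in \cite{Cad13,DDM20,DDET24}, and in higher dimension in \cite{ZFL26}. Without a low-noise condition, the optimal rate is $N^{-\beta/(2\beta+1)}$ \cite{EM26a}. Under a margin assumption, \cite{DE25} reached $N^{-4\beta/(3(2\beta+1))}$ up to logarithms, which \cite{EM26b} improved to the rate quoted above. The lower bound $N^{-2\beta/(2\beta+1)}$ of \cite{EM26b} is stated over a class on which the constant $A$ is not controlled. Fast rates with $\alpha=1$, again up to logarithms, are proved in \cite{GGM20} for the white noise model and by Meng and Rei\ss{} \cite{MR26} for Ornstein--Uhlenbeck paths. The latter authors point out that the Malliavin argument of \cite{EM26b} does not apply in all settings, and that $\alpha=1$ can fail for unequal class probabilities. They also give a time-inhomogeneous example in which it fails by a logarithmic factor.

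Several ideas in our proofs come from elsewhere. Correcting a predictor on its own level sets is the principle of multicalibration \cite{HKRR18}, and Lemma~\ref{lm:few} is in the spirit of Chang's lemma \cite{Cha02}. Lemma~\ref{lm:cross} uses the fibering method \cite{DLS98}, and Proposition~\ref{prop:one} uses the Maurey--Pisier rotation \cite{Pis86}. The competition between a flat coefficient and Brownian small-ball probabilities is familiar from infinitely degenerate hypoellipticity \cite{KS85,BM95}.

\subsection{Main contributions}

All results concern the model of Assumption~\ref{ass:model}.
\begin{enumerate}
\item We construct one plug-in classifier that attains $N^{-(1+\alpha)\beta/(2\beta+1)}$ under \eqref{eq:MA}, for all $\alpha\in[0,1]$ simultaneously. There is no logarithmic factor and no separation assumption on the drifts. The classifier depends on the H\"older ball and is not computationally efficient.
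\item We prove a lower bound around every interior parameter. It shows that the above rate is minimax for each $\alpha\in[0,1]$ when $A$ is large enough. For $\alpha>1$, condition \eqref{eq:MA} holds only if the Bayes classifier is constant.
\item For all $\mathcal C^\infty$ drifts with a non-constant Bayes classifier, we give a formula for the critical low-noise exponent. At interior parameters, it also gives the exponent of the local minimax rate. For instance, take paths started at $0$, equally likely classes, and $b_1=-b_0$ proportional to $\exp(-a/x^2)$ near $0$. The exponent of the rate is then
\[
\frac{\beta}{2\beta+1}\left(1+\min\left\{1,\frac{\pi^2T}{8a}\right\}\right).
\]
The formula also shows that $b_0(0)\neq b_1(0)$ is neither necessary nor sufficient for the critical exponent to equal $1$.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:setting} describes the model and the low-noise conditions. The main results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:conclusion}. They are proved in Section~\ref{sec:proofs}, and the auxiliary results are proved in the appendix.

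\section{Statistical setting}\label{sec:setting}

The horizon $T>0$ is fixed, and
\[
dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,T],\qquad X_0=0,
\]
where $W$ is a Brownian motion independent of $Y$. The unknown parameter is $\f=(b_0,b_1,p_1)$, with $p_i=\P(Y=i)$. The learning sample consists of $N$ independent copies of $(X,Y)$. Paths are observed continuously; discrete observations are treated in Remark~\ref{rk:discrete}.

\subsection{Notations and definitions}

We write $\W$ for the Wiener measure, $\P_X$ for the law of $X$, and $X[0,T]$ for the range of the path. The length of an interval $J$ is $|J|$, and $\|\cdot\|$ is the norm of $L^2(\R)$. We set
\[
\eps=\eps_N=N^{-\beta/(2\beta+1)}.
\]
The Bayes classifier is $g_\f=\one_{\Phi_\f\ge1/2}$. The excess risk of a classifier $g$, and the minimax risk over a set $\mathbf S$ of parameters, are
\[
\mathcal E_\f(g)=\E_X\left[|2\Phi_\f-1|\one_{g\ne g_\f}\right],\qquad
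\mathcal R_N(\mathbf S)=\inf_{\w g}\sup_{\f\in\mathbf S}\E\left[\mathcal E_\f(\w g)\right].
\]
The infimum runs over all classifiers built from the learning sample, possibly randomized.

\subsection{Assumptions}

Fix $\beta\ge1$, $R>0$, $\kappa\in(0,1/2)$ and a compact interval $I$ with $0$ in its interior. Let $l$ be the largest integer strictly below $\beta$. Let $\Sigma(R)$ be the set of $b\in\mathcal C^l(\R)$ that vanish outside $I$ and satisfy $|b^{(l)}(x)-b^{(l)}(y)|\le R|x-y|^{\beta-l}$ for all $x,y$.

\begin{assumption}\label{ass:model}
The parameter $\f$ belongs to $\F=\Sigma(R)^2\times[\kappa,1-\kappa]$.
\end{assumption}

For local results, we fix any $R'\in(0,R)$ and $\kappa'\in(\kappa,1/2)$, and call the elements of $\F^\circ=\Sigma(R')^2\times[\kappa',1-\kappa']$ \emph{interior} parameters. The neighborhood of $\f^\circ\in\F^\circ$ is
\[
\U_N(\f^\circ)=\left\{\f\in\F:\ \|b_0-b_0^\circ\|_\infty\vee\|b_1-b_1^\circ\|_\infty\vee|p_1-p_1^\circ|\le\eps_N\right\}.
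\]
Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $\beta,R,R',\kappa,\kappa',I,T$. Their values may change from line to line.

\subsection{Classification procedure}

For a bounded Borel function $b$, set
\[
U(b)=\int_0^Tb(X_t)\,dX_t,\qquad F_b=U(b)-\frac12\int_0^Tb^2(X_t)\,dt.
\]
By Girsanov's theorem, the law of the diffusion with drift $b$ has density $e^{F_b}$ with respect to $\W$. Hence $\Phi_\f=(1+e^{-L_\f})^{-1}$, where $L_\f=\log(p_1/p_0)+F_{b_1}-F_{b_0}$. An estimator $\w\f$ defines the plug-in classifier $g_{\w\f}=\one\{L_{\w\f}\ge0\}$.

The elements of $\Sigma(R)$ are uniformly bounded and uniformly Lipschitz. For $\f\in\F$, put
\[
\psi=b_1-b_0,\qquad u=\psi'+(b_0+b_1)\psi .
\]
It\^o's formula gives the pathwise expression
\begin{equation}\label{eq:path}
L_\f=\log\frac{p_1}{p_0}+\int_0^{X_T}\psi(x)\,dx-\frac12\int_0^Tu(X_t)\,dt .
\end{equation}
The following standard facts are used throughout.

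\begin{lemme}\label{lm:basic}
Let $\f\in\F$, let $k\ge2$, and let $v$ be a bounded Borel function vanishing outside $I$.
\begin{itemize}
\item[(i)] The densities of $\P_X$ and of the two class laws with respect to $\W$ lie in $[c,C]$. Moreover, $|L_\f|\le C$ and $c|L_\f|\le|\Phi_\f-1/2|\le|L_\f|/4$. In particular, $\mathcal E_\f(g)$ is within constant factors of $\EW[|L_\f|\one_{g\ne g_\f}]$.
\item[(ii)] $\|\int_0^T|v(X_t)|dt\|_{L^k(\W)}\le C_k\int|v|$.
\item[(iii)] If $v$ has a primitive bounded by $a$, then $\|\int_0^Tv(X_t)dt\|_{L^k(\W)}\le C_ka$ and $\EW\exp(\int_0^Tv(X_t)dt)\le2e^{8Ta^2}$.
\item[(iv)] Under the drift $b\in\Sigma(R)$, we have $\E\int_0^Tv(X_t)dt=\int v\zeta_b$, where $c\le\zeta_b\le C$ on $I$. Moreover, $\|\zeta_b-\zeta_{\tilde b}\|_\infty\le C\|b-\tilde b\|_\infty$ for $b,\tilde b\in\Sigma(R)$.
\end{itemize}
\end{lemme}

\subsection{Low-noise conditions}

For $\alpha\ge0$ and $A\ge1$, let $\M(\alpha,A)$ be the set of $\f\in\F$ that satisfy \eqref{eq:MA}. The \emph{margin function} and the \emph{critical exponent} of $\f$ are
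\[
m_\f(t)=\P_X\left(|\Phi_\f-1/2|\le t\right),\qquad
\alpha^*(\f)=\sup\left\{\alpha\ge0:\ m_\f(t)=O(t^\alpha)\text{ as }t\downarrow0\right\}.
\]
Unlike \eqref{eq:MA}, the margin function counts the event $\{\Phi_\f=1/2\}$. The next lemma shows that this matters only when $p_1=1/2$ and the drifts coincide near $0$.

\begin{lemme}\label{lm:atom}
Let $\f\in\F$. If $p_1\ne1/2$, then $\W(L_\f=0)=0$. If $p_1=1/2$, then $\{L_\f=0\}$ coincides, up to a null set, with the event that $\psi$ vanishes on $X[0,T]$.
\end{lemme}

Call $\f$ \emph{nontrivial} if $\operatorname{sign}(L_\f)\in\{-1,0,1\}$ is not almost surely constant. This holds whenever the Bayes classifier is not almost surely constant. For fixed $b_0\ne b_1$, it therefore holds for all $p_1$ close to $1/2$. Let $O_T=\int_0^T\one_I(X_t)dt$ be the time spent in $I$.

\begin{prop}\label{prop:one}
A nontrivial $\f\in\F$ satisfies \eqref{eq:MA} for no $\alpha>1$, so that $\alpha^*(\f)\le1$. If moreover $u$ is Lipschitz, which is automatic for $\beta\ge2$, then there are $\theta,c>0$ depending on $\f$ such that $\W(|L_\f|\le t,\ O_T\ge\theta)\ge ct$ for all small $t$.
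\end{prop}

\section{Main results}\label{sec:main}

\subsection{Nonparametric estimation of the drift coefficients}

We need the error $L_\f-L_{\w\f}$ to remain of order $\eps$ even on rare level sets of $L_{\w\f}$. Let $\mathcal K$ be the family of closed intervals containing $0$ whose endpoints are infinite or belong to $I\cap N^{-4}\mathbb Z$. Let $\mathcal A(\w\f)$ consist of the whole path space and the events
\[
B_{j,K}=\left\{j\eps\le L_{\w\f}<(j+1)\eps\right\}\cap\left\{X[0,T]\not\subset K\right\},\qquad -N\le j<N,\quad K\in\mathcal K .
\]

\begin{theo}\label{thm:est}
There is an estimator $\w\f$ such that, for $N\ge N_0$ and every $\f\in\F$, the following holds with probability at least $1-N^{-2}$. There is a set of paths $\Omega$ with $\W(\Omega^c)\le N^{-4}$ such that
\[
\EW\left[\exp\left(c\,\frac{|L_\f-L_{\w\f}|}{\eps_N}\right)\one_{B\cap\Omega}\right]\le C\left(\W(B)+N^{-4}\right)\qquad\text{for all }B\in\mathcal A(\w\f).
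\]
\end{theo}

The idea is that conditioning on an event of polynomially small probability can inflate a stochastic integral only in a limited number of directions. These directions are determined by the event. The estimation error along them can be measured at an almost parametric rate, and then removed.

\subsection{Upper bound on the excess risk}

\begin{theo}\label{thm:upper}
Let $\w\f$ be the estimator of Theorem~\ref{thm:est}. For $N\ge N_0$ and every $\f\in\F$,
\[
\E\left[\mathcal E_\f(g_{\w\f})\right]\le C\eps_N\,\E_X\left[\exp\left(-c\,\frac{|\Phi_\f-1/2|}{\eps_N}\right)\one_{\Phi_\f\ne1/2}\right]+CN^{-2}.
\]
\end{theo}

Under \eqref{eq:MA} with $\alpha\le1$, the right-hand side is at most $CA\eps_N^{1+\alpha}$. The classifier uses neither $\alpha$ nor $A$.

\subsection{Lower bounds on the excess risk}

\begin{theo}\label{thm:lower}
Let $N\ge N_0$, $\f^\circ\in\F^\circ$ and $\theta\in[\log^{-2}N,T]$. Then
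\[
\mathcal R_N\left(\U_N(\f^\circ)\right)\ge c\,\eps_N\sqrt\theta\;\W\left(|L_{\f^\circ}|\le c\,\eps_N\sqrt\theta,\ O_T\ge\theta\right)-CN^{-2}.
\]
Suppose in addition that $m_{\f^\circ}(t)\le At^\alpha$ for all $t\ge\eps_N$, with $\alpha\in[0,1]$ and $A\ge1$. Then the same bound holds for the smaller set $\U_N(\f^\circ)\cap\M(\alpha,CA/\sqrt\theta)$.
\end{theo}

For $\beta\ge2$, Proposition~\ref{prop:one} then shows that the rate $N^{-2\beta/(2\beta+1)}$ cannot be improved around any nontrivial interior parameter. Suitable choices of $\f^\circ$ give the minimax rate for every exponent.

\begin{theo}\label{thm:minimax}
\begin{itemize}
\item[(i)] For each $\alpha\in[0,1]$, there are $A_\alpha,c_\alpha,N_\alpha>0$ such that, for $A\ge A_\alpha$ and $N\ge N_\alpha$,
\[
c_\alpha N^{-(1+\alpha)\beta/(2\beta+1)}\le\mathcal R_N\left(\M(\alpha,A)\right)\le CA\,N^{-(1+\alpha)\beta/(2\beta+1)}.
\]
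This remains true if the class is restricted by the condition $b_0(0)\ne b_1(0)$.
\item[(ii)] For $\alpha>1$, every $\f\in\M(\alpha,A)$ has an almost surely constant Bayes classifier, and $\mathcal R_N(\M(\alpha,A))\le\exp(-N(2A)^{-2/\alpha}/2)$.
\end{itemize}
\end{theo}

\begin{remark}\label{rk:discrete}
Suppose that all paths are observed on a regular grid of step $O(N^{-2})$, as in \cite{EM26b}. The lower bounds still apply. Theorem~\ref{thm:upper} holds for a randomized classifier, with remainder $O(N^{-1})$ in place of $CN^{-2}$. Hence Theorem~\ref{thm:minimax} and Corollary~\ref{cor:local} below are unchanged.
\end{remark}

\subsection{The critical exponent and the time horizon}

Let $b_0,b_1$ be of class $\mathcal C^\infty$. For $s>0$, let $J_s$ be the connected component of $\{|u-u(0)|<s\}$ that contains $0$. As $s\downarrow0$, these intervals decrease to the component $J_0$ of $\{u=u(0)\}$ that contains $0$, which may be a single point. Define
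\[
T^*=\frac2{\pi^2}\limsup_{s\downarrow0}|J_s|^2\log\frac1s\in[0,\infty],\qquad
H(x)=\log\frac{p_1}{p_0}+\int_0^x\psi(y)\,dy-\frac{u(0)T}2 .
\]
A multiple zero of $H$ is a point where $H=H'=0$. Set
\[
\nu=\begin{cases}
1&\text{if $H$ has no multiple zero in $J_0$},\\
1/2&\text{if $H$ has a multiple zero in $J_0$ and $u(0)\ne0$},\\
0&\text{if $H$ has a multiple zero in $J_0$ and $u(0)=0$}.
\end{cases}
\]
On $J_0$, the function $H'=\psi$ solves the linear equation
\begin{equation}\label{eq:ode}
\psi'+(b_0+b_1)\psi=u(0).
\end{equation}
If $u(0)\neq0$, it follows that $\psi$ has at most one zero in $J_0$, and that $H''=u(0)$ there. If $u(0)=0$, then $\psi$ vanishes everywhere or nowhere on $J_0$. Thus $\nu=0$ exactly when $p_1=1/2$ and $\psi(0)=\psi'(0)=0$. For given drifts and horizon, at most one value of $p_1$ gives $\nu<1$.

\begin{theo}\label{thm:exponent}
Let $\f\in\F$ have $\mathcal C^\infty$ drifts. If $\f$ is nontrivial, or if $\nu+T/T^*<1$, then
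\[
\alpha^*(\f)=\min\left\{1,\ \nu+\frac{T}{T^*}\right\},
\]
with the conventions $T/0=\infty$ and $T/\infty=0$.
\end{theo}

The next corollary needs no smoothness beyond Assumption~\ref{ass:model}.

\begin{coro}\label{cor:local}
For every nontrivial $\f^\circ\in\F^\circ$,
\[
\liminf_{N\to\infty}\frac{-\log\mathcal R_N(\U_N(\f^\circ))}{\log N}=\frac{\beta}{2\beta+1}\left(1+\alpha^*(\f^\circ)\right).
\]
The classifier of Theorem~\ref{thm:upper} attains this exponent at all such $\f^\circ$ simultaneously.
\end{coro}

In the two examples below, $b_1=-b_0=\psi/2$ is smooth, so that $u=\psi'$. The number $\lambda>0$ is small enough for the parameter to be interior.

\paragraph{Flat contact.} Let $p_1=1/2$, $a>0$ and $\psi(x)=\lambda\exp(-a/x^2)$ near $0$. Then $\nu=0$ and $|J_s|\sim2\sqrt{a/\log(1/s)}$, so $T^*=8a/\pi^2$. As $T$ increases from $0$ to $T^*$, the exponent of the rate increases linearly from $\beta/(2\beta+1)$ to $2\beta/(2\beta+1)$. For $T\ge T^*$, we have $\alpha^*=1$, although all derivatives of the two drifts agree at the starting point.

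\paragraph{An exceptional class probability.} Let $a>0$ be interior to $I$, let $\psi(x)=\lambda(x-a)$ near $[0,a]$, and let $\log(p_1/p_0)=\lambda(T+a^2)/2$. Then $J_0\supset[0,a]$ and $H(x)=\lambda(x-a)^2/2$ on $J_0$. Hence $T^*=\infty$ and $\alpha^*=\nu=1/2$, although $b_0(0)\ne b_1(0)$. By Lemma~\ref{lm:atom}, condition \eqref{eq:MA} fails for $\alpha=1$. So Proposition~2.4 of \cite{EM26b} cannot hold for all class probabilities. For nontrivial parameters with smooth drifts and $b_0(0)\ne b_1(0)$, the only possible values of $\alpha^*$ are $1/2$ and $1$, since $\nu<1$ then forces $\nu=1/2$ and $|J_0|>0$.

\section{Conclusion}\label{sec:conclusion}

In the model of \cite{EM26b}, with class probabilities bounded away from zero, the low-noise condition by itself gives the rate $N^{-(1+\alpha)\beta/(2\beta+1)}$ without logarithmic loss. The scale of nontrivial exponents stops at $\alpha=1$. For smooth drifts, an exponent below $1$ comes from paths that stay where $u$ is almost constant. Staying there becomes less likely as the horizon grows, which is why $T$ enters the exponent.

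Two questions remain open. We do not know whether an uncorrected kernel estimator satisfies Theorem~\ref{thm:upper}. We also have no explicit formula for $\alpha^*$ when the drifts have only finite smoothness.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:est}}

Let $q=\lceil\log N\rceil$, and cut $I$ into $q$ cells of equal length. For a bounded Borel function $v$ vanishing outside $I$, put
\[
\|v\|_*^2=\max_{J}\frac1{|J|}\int_Jv^2,
\]
where $J$ runs over the cells. Let $\mathcal B$ be the set of such functions with $\|v\|_*\le1$. Call $v,z\in\mathcal B$ \emph{almost orthogonal} if $|\int_Jvz|\le|J|/q$ for every cell $J$.

For $v\in\mathcal B$, the function $v^2$ is the sum of its cell averages, which are at most $1$, and of a function with a primitive bounded by $|I|/q$. Lemma~\ref{lm:basic}(iii) therefore gives
\begin{equation}\label{eq:bracket}
\EW\exp\left(\lambda\int_0^Tv^2(X_t)\,dt\right)\le2e^{C\lambda},\qquad v\in\mathcal B,\quad0\le\lambda\le2q^2 .
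\end{equation}

\begin{lemme}\label{lm:few}
For every event $B$, there is a set $\mathcal V(B)\subset\mathcal B$ with at most $e^{Cq^2}$ elements and the following property. If $z\in\mathcal B$ is almost orthogonal to every element of $\mathcal V(B)$, then
\[
\EW\left[e^{|U(z)|}\one_B\right]\le C\left(\W(B)+N^{-4}\right).
\]
\end{lemme}

We also use two classical facts.
\begin{itemize}
\item Given $n$ i.i.d.\ variables with second moment at most $a^2$, and $1\le x\le cn$, a median-of-means estimator of their mean has error at most $Ca\sqrt{x/n}$ with probability at least $1-e^{-x}$ \cite{LM19}.
\item For an interval $J\subset I$ and $r\le1/2$, the set $\Sigma(R)$ has an $r$-net for the supremum norm on $J$ whose log-cardinality is at most $C(|J|r^{-1/\beta}+\log(1/r))$. This follows from \cite{KT61} by subtracting a Taylor polynomial and rescaling.
\end{itemize}

\paragraph{Test statistics.} Let $w_i=p_i\zeta_{b_i}$, so that $c\le w_i\le C$ on $I$. For bounded $\varphi$ and $b$ vanishing outside $I$, consider the observable variable
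\[
\one_{Y=i}\int_0^T\varphi(X_t)\left(dX_t-b(X_t)\,dt\right).
\]
By Lemma~\ref{lm:basic}, its mean is $\Lambda_i(\varphi,b)=\int\varphi(b_i-b)w_i$, and its second moment is at most $C\|\varphi\|^2(1+\|b_i-b\|^2)$.

\paragraph{A preliminary estimator.} We use the first half of the sample. Let $\w p_1$ be the frequency of the label $1$, clipped to $[\kappa,1-\kappa]$.

For each cell $J$, take an $\eps$-net $\mathcal N_J$ of $\Sigma(R)$ on $J$. Since $\eps^{-1/\beta}=N\eps^2$, its log-cardinality is at most $C|J|N\eps^2$. Let $\varphi$ range over the nonzero functions $(b-\tilde b)\one_J$ with $b,\tilde b\in\mathcal N_J$, normalized in $L^2$. Estimate $\Lambda_i(\varphi,b)$ for all such $\varphi$ and all $b\in\mathcal N_J$ by median of means, with $x$ a large multiple of $|J|N\eps^2$. With probability at least $1-N^{-3}$, all errors are at most $C\eps|J|^{1/2}$ and $|\w p_1-p_1|\le\eps$. We work on this event.

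On $J$, let $\w b_i$ be an element $b\in\mathcal N_J$ that minimizes the largest estimated value of $|\Lambda_i(\varphi,b)|$. Let $b^\dagger\in\mathcal N_J$ be within $\eps$ of $b_i$. For all $\varphi$, we have $|\Lambda_i(\varphi,b^\dagger)|\le C\eps|J|^{1/2}$, and hence also $|\Lambda_i(\varphi,\w b_i)|\le C\eps|J|^{1/2}$. Subtract, and take $\varphi$ proportional to $(\w b_i-b^\dagger)\one_J$. This gives $\|(\w b_i-b^\dagger)\one_J\|\le C\eps|J|^{1/2}$. Thus the errors $\delta_i=b_i-\w b_i$ satisfy
\begin{equation}\label{eq:inv}
\int_J\delta_i^2w_i\le C_1\eps^2|J|\qquad\text{for all $i$ and all cells $J$}.
\end{equation}
Fix $C_2$ such that \eqref{eq:inv} implies $\|\delta_i\|_*\le C_2\eps$.

\paragraph{Corrections.} By Lemma~\ref{lm:basic}(iv) and the entropy bound, there is a fixed set $\mathcal P$ of at most $e^{Cq}$ weights of the form $p\zeta_b$ with the following property. For every $\f\in\F$ and every $i$, some $w\in\mathcal P$ satisfies $|w_i/w-1|\le1/(2q)$ on $I$.

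Split the second half of the sample into $\lceil C_3q^3\rceil$ blocks of equal size, with $C_3$ large. Each round uses a new block. Given the current estimator $\w\f$, consider the test functions
\[
\varphi=v\one_J/w,\qquad v\in\mathcal V(B),\quad B\in\mathcal A(\w\f),\quad w\in\mathcal P,\quad J\text{ a cell}.
\]
There are at most $e^{Cq^2}$ of them, and each satisfies $\int\varphi^2w_i\le C_4|J|$. Estimate all $\Lambda_i(\varphi,\w b_i)$ by median of means, with $x$ a large multiple of $q^2$. Put $\omega=C_2\eps|J|/(8q)$.
\begin{itemize}
\item If all estimates are at most $2\omega$ in absolute value, stop.
\item Otherwise, choose a pair $(i,\varphi)$ whose estimate exceeds $2\omega$ in absolute value. Add $\pm\omega\varphi/(C_4|J|)$ to $\w b_i$, with the sign of that estimate.
\end{itemize}
If the blocks run out, return the current estimator. Only finitely many outputs are possible, so measurability is not an issue.

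Condition on the previous blocks, and suppose that \eqref{eq:inv} holds. With probability at least $1-N^{-3}$, all estimation errors of the round are at most $C|J|^{1/2}(q^5/N)^{1/2}$. This is less than $\omega$ for large $N$, because $N\eps^2$ is a positive power of $N$. In that case, an update goes in a direction in which the true mean is at least $\omega$. It decreases $\int_J\delta_i^2w_i$ by at least
\[
\frac{2\omega^2}{C_4|J|}-\frac{\omega^2}{C_4|J|}\ge c\,\eps^2q^{-3},
\]
and leaves the other integrals in \eqref{eq:inv} unchanged. So \eqref{eq:inv} is preserved. The sum of these integrals is initially at most $2C_1|I|\eps^2$. Hence, if $C_3$ is large enough, then with probability at least $1-N^{-2}$ all estimates are accurate and the procedure stops before the blocks run out.

\paragraph{Conclusion.} At the stopping time, $|\Lambda_i(\varphi,\w b_i)|\le3\omega$ for all test functions. Choosing $w$ close to $w_i$, we obtain
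\[
\left|\int_J\delta_iv\right|\le3\omega+\frac{C_2\eps|J|}{2q}\le\frac{C_2\eps|J|}q .
\]
Thus $z_i=\delta_i/(C_2\eps)$ belongs to $\mathcal B$ and is almost orthogonal to $\mathcal V(B)$, for every $B\in\mathcal A(\w\f)$.

Let $\Omega=\{\max_i\int_0^Tz_i^2(X_t)dt\le C\}$. For $C$ large, \eqref{eq:bracket} with $\lambda=q^2$ gives $\W(\Omega^c)\le N^{-4}$. We have
\[
F_{b_i}-F_{\w b_i}=U(\delta_i)-\int_0^T(\delta_ib_i)(X_t)\,dt+\frac12\int_0^T\delta_i^2(X_t)\,dt.
\]
Therefore $|L_\f-L_{\w\f}|\le C\eps(1+\max_i|U(z_i)|)$ on $\Omega$, and Lemma~\ref{lm:few} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to consider a sample for which the conclusion of Theorem~\ref{thm:est} holds. Let $c_1$ be the constant in its exponent. Write $L=L_\f$, $\w L=L_{\w\f}$ and $Z=|L-\w L|/\eps$.

If $p_1=1/2$ and $\psi(0)=0$, let $K$ be the largest element of $\mathcal K$ on which $\psi$ vanishes. Otherwise, let $K=\{0\}$. Put $E=\{X[0,T]\subset K\}$. Then $L=0$ almost surely on $E$, so $E$ does not contribute to the excess risk. The Brownian maximum has a bounded density, so Lemma~\ref{lm:atom} gives
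\begin{equation}\label{eq:E}
\W\left(\{L=0\}\setminus E\right)\le CN^{-4}.
\end{equation}
Since $|L|\le C$, Theorem~\ref{thm:est} applied to the whole space shows that $\Omega^c\cup\{|\w L|\ge N\eps\}$ contributes at most $CN^{-4}$. The remaining paths are partitioned by the sets $B_j=B_{j,K}\cap\Omega$, and
\[
\EW\left[e^{c_1Z}\one_{B_j}\right]\le C\left(\W(B_j)+N^{-4}\right).
\]
By Markov's inequality, there is a constant $C_1$ such that
\[
\W(B_j)\le2\,\W\left(B_j\cap\{Z\le C_1\}\right)+N^{-4}.
\]
If a path of $B_j$ is labeled differently by $g_{\w\f}$ and $g_\f$, then $\eps Z=|L|+|\w L|$. So $|L|\le\eps Z$ and $Z\ge|j|-1$, which gives $|L|\le C\eps e^{-c_1|j|/2}e^{c_1Z}$. Therefore
\[
\mathcal E_\f(g_{\w\f})\le C\eps\sum_je^{-c_1|j|/2}\,\W\left(B_j\cap\{Z\le C_1\}\right)+CN^{-4}.
\]
On $B_j\cap\{Z\le C_1\}$, we have $|L|/\eps\le|j|+1+C_1$. Hence the sum is at most $C\,\EW[e^{-c_1|L|/(2\eps)}\one_{E^c}]$. We conclude by \eqref{eq:E} and Lemma~\ref{lm:basic}(i). \qed

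\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Construction of the hypotheses}

Let $h=N^{-1/(2\beta+1)}$. Fix a smooth function $\phi$ with compact support in $(-1/2,1/2)$, such that $\|\phi\|=1$ and $\phi(0)\ne0$. For each integer $j$ with $[(j-\frac12)h,(j+\frac12)h]\subset I$, put $\phi_j(x)=\eta\eps\phi(x/h-j)$. Here $\eta>0$ is a small constant. Let $\varrho=\eta\eps\sqrt\theta/40$.

For signs $\sigma=(\sigma_j)$ and $\tau\in[-\varrho,\varrho]$, define $\f_{\sigma,\tau}$ by
\[
b_0=b_0^\circ,\qquad b_1=b_1^\circ+\sum_j\sigma_j\phi_j,\qquad\log\frac{p_1}{p_0}=\log\frac{p_1^\circ}{p_0^\circ}+\tau .
\]
Since $\eps=h^\beta$, the perturbation has H\"older constant at most $C\eta$. So for small $\eta$, we have $\varrho\le\eps$ and $\f_{\sigma,\tau}\in\U_N(\f^\circ)$. We put the uniform prior on $(\sigma,\tau)$.

Write $L^\circ=L_{\f^\circ}$. The supports of the $\phi_j$ are disjoint, so
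\begin{equation}\label{eq:Lsigma}
L_{\sigma,\tau}=L^\circ+\tau+\langle\sigma,S\rangle-V/2,
\end{equation}
where
\[
S_j=\int_0^T\phi_j(X_t)\left(dX_t-b_1^\circ(X_t)\,dt\right),\qquad V=\sum_j\int_0^T\phi_j^2(X_t)\,dt .
\]
For large $N$, we have $V\le C\eps^2\le\varrho$.

\subsubsection{Size of the perturbation along a new path}

Let $|S|$ be the Euclidean norm of $S$. Under the drift $b_1^\circ$, the variable $S_j$ is the terminal value of the martingale $S_j(t)=\int_0^t\phi_j(X_s)dW_s$, and
\[
|S|^2-V=2\int_0^T\sum_jS_j(t)\phi_j(X_t)\,dW_t .
\]
Let $k\ge4$. The Burkholder--Davis--Gundy inequality and Lemma~\ref{lm:basic}(i)--(ii) give $\|\sup_t|S_j(t)|\|_{L^k}\le C_k\eta\eps h^{1/2}$. There are at most $C/h$ indices, so the maximum over $j$ has $L^k$ norm at most $C_k\eta\eps h^{1/4}$. At each time, at most one term of the integrand is nonzero. Hence $\||S|^2-V\|_{L^k}\le C_k\eta^2\eps^2h^{1/4}$.

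The function $\sum_j\phi_j^2-\eta^2\eps^2\one_I$ has a primitive bounded by $C\eta^2\eps^2h$. By Lemma~\ref{lm:basic}(iii), $\|V-\eta^2\eps^2O_T\|_{L^k}\le C_k\eta^2\eps^2h$. Markov's inequality with a large $k$ now shows that, outside a set of Wiener measure at most $CN^{-2}$,
\begin{equation}\label{eq:S}
\left||S|^2-\eta^2\eps^2O_T\right|\le\frac{\eta^2\eps^2}{2\log^2N}.
\end{equation}
Let $G$ be the set of paths that satisfy \eqref{eq:S}, $O_T\ge\theta$ and $|L^\circ|\le\varrho$. On $G$, we have $|S|\ge\eta\eps\sqrt{\theta/2}\ge28\varrho$.

\subsubsection{The sign of the perturbation cannot be predicted}

Fix $\tau$. As a function of $\sigma$, the likelihood of the sample $(X^n,Y_n)_{n\le N}$ is proportional to $\exp(\sum_j\sigma_j\xi_j)$, where $\xi_j=\sum_n\one_{Y_n=1}S_j(X^n)$. So, given the sample, the $\sigma_j$ are independent with means $\mu_j=\tanh\xi_j$.

Along a path of class $1$, we have $S_j=\int_0^T\phi_j(X_t)dW_t+\sigma_j\int_0^T\phi_j^2(X_t)dt$. Since $N\|\phi_j\|^2=\eta^2$, Lemma~\ref{lm:basic} gives $\E\mu_j^2\le\E\xi_j^2\le C\eta^2$. For $j\ne j'$, conditional independence gives $\E\mu_j\mu_{j'}=\E\sigma_j\sigma_{j'}=0$.

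Given the sample, couple each $\sigma_j$, independently over $j$, with a fair sign $\sigma_j^*$ that differs from it with probability $|\mu_j|/2$. Then $\sigma^*$ is uniform and independent of the sample. For every fixed new path,
\[
\E\langle\sigma-\sigma^*,S\rangle^2=2\sum_jS_j^2\,\E|\mu_j|\le C\eta|S|^2 .
\]
Choose $\eta$ so small that $|\langle\sigma-\sigma^*,S\rangle|>|S|/4$ has probability at most $1/32$.

Fix a classifier $\w g$ and a path in $G$. By the Paley--Zygmund inequality, $|\langle\sigma^*,S\rangle|\ge|S|/2$ with probability at least $3/16$. By symmetry and independence, with probability at least $3/32$ this happens with the sign opposite to $2\w g-1$. Hence, with probability at least $1/16$, the variable $\langle\sigma,S\rangle$ has that sign and modulus at least $|S|/4\ge7\varrho$. By \eqref{eq:Lsigma}, we then have $\w g\ne g_{\f_{\sigma,\tau}}$ and $|L_{\sigma,\tau}|\ge\varrho$.

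Consider the expectation, over the sample drawn under $\f_{\sigma,\tau}$, of
\[
\W\left(G\cap\left\{\w g\ne g_{\f_{\sigma,\tau}},\ |L_{\sigma,\tau}|\ge\varrho\right\}\right).
\]
It is at most $\W(G)$, and its prior mean is at least $\W(G)/16$. So it is at least $\W(G)/32$ with prior probability at least $1/32$. For these values of $(\sigma,\tau)$,
\begin{equation}\label{eq:hard}
\E\left[\mathcal E_{\f_{\sigma,\tau}}(\w g)\right]\ge c\varrho\,\W(G).
\end{equation}
This proves the first assertion.

\subsubsection{Low-noise conditions}

It remains to show that $\f_{\sigma,\tau}\in\M(\alpha,CA/\sqrt\theta)$ with prior probability greater than $31/32$. By assumption, $\W(|L^\circ|\le t)\le CAt^\alpha$ for $t\ge\eps$. Let $\Xi(\sigma)=\W(|L^\circ|\le2|\langle\sigma,S\rangle|)$. Hoeffding's inequality and \eqref{eq:S} give
\[
\E_\sigma\Xi(\sigma)\le2\,\EW\exp\left(-c(L^\circ/\eps)^2\right)+CN^{-2}\le CA\eps^\alpha .
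\]
So, after enlarging $C$, we have $\Xi(\sigma)\le CA\eps^\alpha$ with probability at least $99/100$. Fix such a $\sigma$. By \eqref{eq:Lsigma}, for all $\tau$ and all $t\ge\eps$,
\[
\W(|L_{\sigma,\tau}|\le t)\le\W(|L^\circ|\le6t)+\Xi(\sigma)\le CAt^\alpha .
\]
In particular, the law of $L_{\sigma,0}$ restricted to $[-2\eps,2\eps]$ has mass at most $CA\eps^\alpha$. Apply the weak-type Hardy--Littlewood maximal inequality to this measure. For a proportion at least $99/100$ of the $\tau\in[-\varrho,\varrho]$, we obtain
\[
\W(|L_{\sigma,0}+\tau|\le t)\le CA\eps^\alpha t/\varrho\le CAt^\alpha/\sqrt\theta\qquad\text{for all }t\le\eps .
\]
Since $2/100<1/32$, some $(\sigma,\tau)$ satisfies both these bounds and \eqref{eq:hard}. Lemma~\ref{lm:basic}(i) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The next lemma is used here and in the proof of Theorem~\ref{thm:exponent}. We write $J^\rho=J+[-\rho,\rho]$.

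\begin{lemme}\label{lm:cross}
Let $\f\in\F$ with $u\in\mathcal C^1$. Let $\rho\in(0,1]$ and $\lambda,t>0$, let $J$ be an interval, and let $B\subset\R$ be a Borel set. Let $E$ be the event that $X[0,T]$ contains an interval of length $\rho$ on which $|u'|\ge\lambda$. Then
\[
\W\left(E,\ |L_\f|\le t,\ X[0,T]\subset J,\ X_T\in B\right)\le\frac{Ct}{\lambda\rho^{9}}\,\W\left(X[0,T]\subset J^\rho,\ X_T\in B\right)+Ce^{-c/\rho}.
\]
\end{lemme}

The upper bound in (i) follows from Theorem~\ref{thm:upper}. For the lower bound, we apply the second part of Theorem~\ref{thm:lower}. Constants may now depend on $\alpha$.

\paragraph{The case $\alpha=0$.} Take $b_0^\circ=b_1^\circ=0$, $p_1^\circ=1/2$ and $\theta=T$. Then $L^\circ=0$ and $\W(O_T=T)>0$.

\paragraph{The case $\alpha=1$.} Fix smooth drifts in $\Sigma(R')$ with $b_0^\circ(0)\ne b_1^\circ(0)$. The distribution function of $F_{b_1^\circ}-F_{b_0^\circ}$ is differentiable almost everywhere. So we can choose $p_1^\circ$ near $1/2$ such that $\f^\circ$ is nontrivial and $m_{\f^\circ}(t)\le Ct$ for all $t>0$. Take $\theta$ from Proposition~\ref{prop:one}. The resulting lower bound is $c\eps^2$.

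\paragraph{The case $0<\alpha<1$.} Fix $a>0$ with $[-3a,3a]\subset I$, and an integer $k\ge\beta+2$. Let $\chi$ be supported in $[0,2a]$, smooth on $(0,\infty)$, and equal to a positive multiple of $y^k$ on $[0,a]$. Define $r_t$ by $\exp(-\pi^2T/(8r_t^2))=t^\alpha$, and put $r=r_\eps$. Take
\[
p_1^\circ=1/2,\qquad b_1^\circ(x)=-b_0^\circ(x)=\chi(x-r)+\chi(-x-r).
\]
If $\chi$ is small enough, then $\f^\circ\in\F^\circ$ for all large $N$.

Recall that $\W(\sup_t|X_t|<y)$ is within constant factors of $\exp(-\pi^2T/(8y^2))$. On the event $\{\sup_t|X_t|<r\}$, which has probability at least $c\eps^\alpha$, we have $L^\circ=0$ and $O_T=T$. It remains to show that $\W(|L^\circ|\le t)\le Ct^\alpha$ for $\eps\le t\le t_0$, where $t_0$ is a small constant.

Put $\rho=t^{(1-\alpha)/(k+7)}$. If $\sup_s|X_s|\ge r+2\rho$, then the range contains one of the intervals $\pm[r+\rho,r+2\rho]$, on which $|u'|\ge c\rho^{k-2}$. Apply Lemma~\ref{lm:cross} with $J=B=\R$. Since $r\le r_t$, we obtain
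\[
\W(|L^\circ|\le t)\le C\exp\left(-\frac{\pi^2T}{8(r_t+2\rho)^2}\right)+Ct\rho^{-k-7}+Ce^{-c/\rho}\le Ct^\alpha .
\]
The last step uses $(r_t+2\rho)^{-2}\ge r_t^{-2}-4\rho r_t^{-3}$ and the boundedness of $\rho r_t^{-3}$. Theorem~\ref{thm:lower} with $\theta=T$ gives the lower bound $c\eps^{1+\alpha}$.

In all three cases, the hypotheses $\f_{\sigma,\tau}$ satisfy $b_0(0)\ne b_1(0)$ for large $N$. For $\alpha<1$, this is because $\phi(0)\ne0$.

\paragraph{The case $\alpha>1$.} By Proposition~\ref{prop:one}, the sign of $L_\f$ is almost surely constant. If it is zero, every classifier has zero excess risk. Otherwise, let $t=(2A)^{-1/\alpha}$. Then $|p_1-1/2|=\E_X|\Phi_\f-1/2|\ge t/2$, and the Bayes classifier is the more likely label. By Hoeffding's inequality, the majority label of the sample differs from it with probability at most $e^{-Nt^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

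Here constants may depend on $\f$ and on the auxiliary numbers $n,\gamma,\eta$ below. Write $L=L_\f$. By Lemma~\ref{lm:basic}(i), we may work with $\W(|L|\le t)$ in place of $m_\f(t)$. Put $M=\max_{t\le T}|u(X_t)-u(0)|$. Then $\{M<s\}=\{X[0,T]\subset J_s\}$, and \eqref{eq:path} gives
\begin{equation}\label{eq:LH}
|L-H(X_T)|\le TM/2 .
\end{equation}

Let $p^J(x,y)$ be the density at time $T$ of Brownian motion killed on leaving the interval $J$. Let $d_J$ be the distance to the boundary of $J$. For every $\ell_0>0$, uniformly over $|J|\le\ell_0$ and $x,y\in J$,
\begin{equation}\label{eq:heat}
c\,d_J(x)d_J(y)\,e^{-\pi^2T/(2|J|^2)}\le p^J(x,y)\le C|J|^{-1}e^{-\pi^2T/(2|J|^2)} .
\end{equation}
This follows by scaling from a classical fact \cite{DS84}: for times $t$ bounded away from zero, the Dirichlet heat kernel of $(0,1)$ is within constant factors of $e^{-\pi^2t/2}\sin(\pi x)\sin(\pi y)$.

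\subsubsection{Upper bound on the margin function}

Let $B_s=\{x\in J_s:|H(x)|\le(1+T)s\}$. We claim that, if $\nu>0$, then $B_s$ has Lebesgue measure at most $Cs^\nu$ for small $s$. If $J_0$ is bounded, then $H$ has finitely many zeros in $J_0$, each of order at most $1/\nu$, and the claim follows because $J_s\downarrow J_0$. If $J_0$ is unbounded, then $u(0)=0$, and $\psi=0$ on $J_0$ by \eqref{eq:ode}. So $H$ is a nonzero constant on $J_0$, and $B_s$ is empty for small $s$.

Fix an integer $n\ge2$. Let $\gamma=0$ if $T^*=\infty$, and let $\gamma$ be any number in $(0,T/T^*)$ otherwise. For small $t$, put $\rho=t^{1/n}/(16n^2)$. Then
\begin{equation}\label{eq:Q}
Q(s):=\W\left(X[0,T]\subset J_s^\rho,\ X_T\in B_s\right)\le Cs^{\nu+\gamma},\qquad t\le s\le t^{1/n}.
\end{equation}
For $\gamma=0$, this is trivial when $\nu=0$ and follows from the claim otherwise. For $\gamma>0$, pick $\gamma'\in(\gamma,T/T^*)$. Since $\rho\le s^{1/n}$, the definition of $T^*$ gives $|J_s^\rho|^2\le\pi^2T/(2\gamma'\log(1/s))$ for small $t$. In particular, the claim now holds for $\nu=0$ as well. By \eqref{eq:heat}, the killed density is at most $Cs^{\gamma'}\sqrt{\log(1/s)}\le Cs^\gamma$. This proves \eqref{eq:Q}.

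Put $s_j=t^{j/n}$ for $1\le j\le n$. Outside an event of probability $O(t)$, the range has length at least $t^{1/n}$. Suppose that this holds and that $M\ge s_j$. Since $u'$ vanishes outside $I$, the range contains a point where $|u'|\ge s_j/|I|$. Let $J'$ be a subinterval of the range of length $t^{1/n}$ that contains this point.

On $J'$, the function $u'$ is within $Ct^2\le s_j/(8|I|)$ of a Taylor polynomial $P$ of degree less than $2n$. Markov's inequality for polynomials gives $|P'|\le8n^2t^{-1/n}\max_{J'}|P|$ on $J'$. So $|P|\ge\frac12\max_{J'}|P|$ on a subinterval of length $\rho$, and $|u'|\ge s_j/(4|I|)$ there.

Now split $\{|L|\le t\}$ according to whether $M<t$, or $s_j\le M<s_{j-1}$ for some $j\ge2$, or $M\ge s_1$. By \eqref{eq:LH}, if $|L|\le t\le s$ and $M<s$, then $X_T\in B_s$. Lemma~\ref{lm:cross} and \eqref{eq:Q} yield
\[
\W(|L|\le t)\le Q(t)+C\rho^{-9}\left(\sum_{j=2}^n\frac t{s_j}\,Q(s_{j-1})+\frac t{s_1}\right)+Ct\le Ct^{\min\{1,\nu+\gamma\}-10/n}.
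\]
Since $n$ and $\gamma$ are arbitrary, $\alpha^*(\f)\ge\min\{1,\nu+T/T^*\}$.

\subsubsection{Lower bound on the margin function}

If $\nu+T/T^*\ge1$, then $\f$ is nontrivial by assumption, and Proposition~\ref{prop:one} gives $\alpha^*(\f)\le1$.

Suppose now that $\nu+T/T^*<1$. Then $T^*>0$, and $H$ has a multiple zero $x^*\in J_0$. When $\nu=0$, we take $x^*=0$. The function $u-u(0)$ vanishes to infinite order at $0$ and at $x^*$. This is clear if $|J_0|>0$. If $J_0=\{0\}$, a finite order $k$ would give $|J_s|=O(s^{1/k})$, and hence $T^*=0$.

Fix $\eta\in(0,1/2)$. For small $s$, the interval $J=J_s\cap(-|x^*|-1,|x^*|+1)$ therefore contains the $2s^\eta$-neighborhoods of $0$ and $x^*$. Moreover,
\[
|H(x)|\le Cs\qquad\text{for }|x-x^*|\le s^{\nu\vee\eta}.
\]
For $\nu=1/2$, this is Taylor's formula. For $\nu=0$, the identity $\psi'=u-(b_0+b_1)\psi$ and $\psi(0)=0$ show that $H$ vanishes to infinite order at $0$. By \eqref{eq:LH} and \eqref{eq:heat},
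\[
\W(|L|\le Cs)\ge c\,s^{\nu+3\eta}\,e^{-\pi^2T/(2|J|^2)}.
\]
We have $|J|\ge\min\{|J_s|,1\}$. By the definition of $T^*$, the exponential factor is at least $s^{T/T^*+\eta}$ along a sequence $s\downarrow0$. Hence $\alpha^*(\f)\le\nu+T/T^*+4\eta$, and we let $\eta\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

For $\f\in\U_N(\f^\circ)$, the difference $L_\f-L_{\f^\circ}$ is the sum of a term bounded by $C\eps$ and a stochastic integral whose integrand is bounded by $2\eps$. So it is at most $C\eps\log N$ in absolute value, outside a set of Wiener measure $N^{-2}$. We combine this with Theorem~\ref{thm:upper}. For the lower bound, we use Theorem~\ref{thm:lower} with $\theta=\log^{-2}N$, noting that $\W(O_T<\theta)\le Ce^{-c/\theta}$. This gives
\[
\frac{c\,\eps}{\log N}\,m_{\f^\circ}\!\left(\frac{c\,\eps}{\log N}\right)-CN^{-2}\le\mathcal R_N(\U_N(\f^\circ))\le C\eps\,m_{\f^\circ}(C\eps\log N)+CN^{-2}.
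\]
Since $\alpha^*(\f^\circ)\le1$ and $N^{-2}\le\eps^4$, the remainders do not affect the exponent. The result follows because $m_{\f^\circ}$ is nondecreasing and $\eps_{N+1}/\eps_N\to1$. \qed

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lm:basic}}

For $b\in\Sigma(R)$, It\^o's formula gives $F_b=\int_0^{X_T}b-\frac12\int_0^T(b'+b^2)(X_t)dt$, which is uniformly bounded. This proves (i).

Under $\W$, the local time $\ell_T^x$ is stochastically dominated by $|X_T|$. The occupation formula and Minkowski's inequality give (ii).

Let $\bar v$ be a primitive of $v$ bounded by $a$. Then $\int_0^Tv(X_t)dt=2\int_0^{X_T}\bar v-2U(\bar v)$, and the first term is at most $2a|X_T|$ in absolute value. This gives the moment bound in (iii). The exponential bound follows from the Cauchy--Schwarz inequality, since $\EW e^{4a|X_T|}\le2e^{8Ta^2}$ and $\EW e^{-4U(\bar v)}\le e^{8Ta^2}$.

Finally, $\zeta_b(x)=\EW[e^{F_b}\ell_T^x]$ is within constant factors of $\EW\ell_T^x$, which is positive and continuous in $x$. Also, $|\zeta_b(x)-\zeta_{\tilde b}(x)|\le C\|F_b-F_{\tilde b}\|_{L^2(\W)}\le C\|b-\tilde b\|_\infty$. This proves (iv). \qed

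\subsection*{Proof of Lemma~\ref{lm:atom}}

If $\psi$ vanishes on the range, then $L=\log(p_1/p_0)$ almost surely. So it suffices to show that $\psi$ vanishes on the range almost surely on $\{L=0\}$.

Let $\bar u$ be a primitive of $u$. Consider the continuous additive functional
\[
\Gamma_t=\bar u(X_t)-\bar u(X_0)-\int_0^tu(X_s)\,dX_s .
\]
The drifts are Lipschitz, so $L\in\mathbb D^{1,2}$ \cite[Sections 1.2 and 1.3]{Nua06}. Its Malliavin derivative is
\[
D_sL=\psi(X_s)+\int_s^T\psi'(X_t)\,dX_t-\frac12\int_s^T(b_1^2-b_0^2)'(X_t)\,dt=\psi(X_T)-(\Gamma_T-\Gamma_s).
\]
The second equality is It\^o's formula for a primitive of $b_1^2-b_0^2$. The derivative of an element of $\mathbb D^{1,2}$ vanishes almost surely on its zero set \cite[Proposition 1.3.16]{Nua06}. By continuity in $s$, we have $\psi(X_T)=0$ and $\Gamma\equiv0$ on $[0,T]$, almost surely on $\{L=0\}$.

Let $S=\inf\{t>0:\Gamma_t\ne0\}$. Call a point $x$ \emph{active} if $S=0$ almost surely for Brownian motion started at $x$. By Blumenthal's law, $S>0$ almost surely from every other point. Apply the strong Markov property at the hitting times of a countable dense subset of the active points. It shows that, almost surely on $\{L=0\}$, the interior of the range contains no active point.

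Let $J$ be a bounded open interval with no active point, and start Brownian motion at $x\in J$. By the strong Markov property at $S$, the functional $\Gamma$ vanishes until the exit time $\tau_J$. Taking expectations gives $\bar u(x)=\E_x\bar u(X_{\tau_J})$. So $\bar u$ is affine on $J$.

Therefore, almost surely on $\{L=0\}$, there is a constant $a$ such that $\psi'+(b_0+b_1)\psi=a$ in the interior of the range. This interior contains $X_T$ almost surely. If $a\ne0$, then $X_T$ is an isolated zero of $\psi$. There are countably many such zeros, so this has probability zero. If $a=0$, then $\psi(X_T)=0$ forces $\psi$ to vanish on the range. \qed

\subsection*{Proof of Proposition~\ref{prop:one}}

Replacing $L$ by $-L$ if necessary, we may assume that $\pi_0=\W(L\le0)\,\W(L>0)>0$. Let $X,X'$ be independent Brownian motions. For $\vartheta\in[0,\pi/2]$, the process $X^\vartheta=X\cos\vartheta+X'\sin\vartheta$ is a Brownian motion. The drifts are bounded and Lipschitz, so the Burkholder--Davis--Gundy inequality gives
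\[
\|L(X^\vartheta)-L(X^{\vartheta'})\|_{L^k}\le C_k|\vartheta-\vartheta'|\qquad\text{for all }k\ge2 .
\]
Fix $\eta>0$, and divide $[0,\pi/2]$ into $n=\lceil t^{-1-\eta}\rceil$ equal steps. The probability that $L(X^\vartheta)$ changes by more than $t$ over some step is at most $C_kn(nt)^{-k}$. For large $k$, this tends to $0$ with $t$. If no step is that large and $L(X)\le0<L(X')$, then $L(X^\vartheta)\in(0,t]$ at one of the last $n$ grid points. Hence $n\,\W(0<L\le t)\ge\pi_0/2$ for small $t$. This excludes \eqref{eq:MA} for every $\alpha>1+\eta$.

If $u$ is Lipschitz, then by \eqref{eq:path}, $L$ is Lipschitz for the supremum norm. Fix $a>0$ with $[-2a,2a]\subset I$. For large $K$ and small $\theta$, the following event has positive probability: $L(X)\le0<L(X')$, both paths are bounded by $K$, and both stay in $[-a,a]$ up to time $\theta$. On this event, every $X^\vartheta$ spends time at least $\theta$ in $I$. Moreover, $\vartheta\mapsto L(X^\vartheta)$ is $CK$-Lipschitz and has a zero. So $|L(X^\vartheta)|\le t$ on a set of $\vartheta$ of measure at least $ct$. Fubini's theorem concludes the proof. \qed

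\subsection*{Proof of Remark~\ref{rk:discrete}}

Let $\Delta$ be the time step. Fill in each observed path with independent Brownian bridges. In class $i$, the filled path $\tilde X$ has density $\EW[e^{F_{b_i}}\mid\text{grid}]\in[c,C]$ with respect to $\W$. The Euler sum approximates $F_{b_i}$ within $C\sqrt\Delta$ in $L^2(\W)$. Since $F_{b_i}$ is bounded, this density is within $C\sqrt\Delta$ of $e^{F_{b_i}}$ in $L^2(\W)$.

Let $p$ and $\tilde p$ be the densities of the original and the filled learning samples. Then $\int(\sqrt p-\sqrt{\tilde p})^2\le CN\Delta=O(N^{-1})$, and $\tilde p\le2p+2(\sqrt p-\sqrt{\tilde p})^2$. So training on filled paths at most doubles the expected excess risk and adds $O(N^{-1})$.

For the new path, the Euler sums of $X$ and $\tilde X$ agree, so $\E|L_\f(X)-L_\f(\tilde X)|\le C\sqrt\Delta=O(N^{-1})$. For each label $y$, the map $z\mapsto|z|\one\{y\ne\one_{z\ge0}\}$ is $1$-Lipschitz. By Lemma~\ref{lm:basic}(i), the randomized rule $g(\tilde X)$ therefore has excess risk at most $C\mathcal E_\f(g)+O(N^{-1})$. Finally, $N^{-1}\le\eps_N^2$. \qed

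\subsection*{Proof of Lemma~\ref{lm:few}}

The variable $\exp(2U(v)-2\int_0^Tv^2(X_t)dt)$ has mean $1$ under $\W$. By the Cauchy--Schwarz inequality and \eqref{eq:bracket},
\begin{equation}\label{eq:subg}
\EW e^{U(v)}\le2e^{C_1\|v\|_*^2}\qquad\text{whenever }\|v\|_*\le q .
\end{equation}
Let $v_1,\dots,v_k\in\mathcal B$ be pairwise almost orthogonal, with $k\ge k_0:=q^2e^{C_1q^2}$. Consider indices $i_1,\dots,i_q$ and arbitrary signs. Then $\|\sum_a\pm v_{i_a}\|_*^2$ is always at most $q^2$, and it is at most $2q$ if the indices are distinct. The proportion of $q$-tuples with a repeated index is at most $q^2/k$. Using $e^{|x|}\le e^x+e^{-x}$ and \eqref{eq:subg}, we obtain
\[
\EW\left[\left(\frac1k\sum_{i=1}^ke^{|U(v_i)|}\right)^q\right]\le2^{q+1}\left(e^{2C_1q}+\frac{q^2}ke^{C_1q^2}\right)\le C_2^q .
\]
By H\"older's inequality and $N^{4/q}\le e^4$,
\[
\frac1k\sum_{i=1}^k\EW\left[e^{|U(v_i)|}\one_B\right]\le C_2\W(B)^{1-1/q}\le C_2e^4\left(\W(B)+N^{-4}\right).
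\]
Call $v\in\mathcal B$ \emph{bad} if $\EW[e^{|U(v)|}\one_B]$ exceeds the right-hand side. We have shown that a sequence of pairwise almost orthogonal bad functions has fewer than $k_0$ terms. Let $\mathcal V(B)$ be the set of terms of a longest such sequence. A function that is almost orthogonal to all of them is not bad, since otherwise it would extend the sequence. \qed

\subsection*{Proof of Lemma~\ref{lm:cross}}

Divide $[0,T]$ into $\lceil\rho^{-3}\rceil$ time cells of equal length $\delta$. Outside an event of probability at most $Ce^{-c/\rho}$, the path oscillates by at most $\rho/2$ on every time cell. Suppose that this holds and that $E$ occurs. The path visits the midpoint of the interval in the definition of $E$. During a time cell containing this visit, it stays in a component of $\{|u'|\ge\lambda\}$ of length at least $\rho$. There are at most $|I|/\rho$ such components, hence at most $C\rho^{-4}$ pairs of a time cell and a component. Fix one pair.

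Let $\Theta$ be the tent function of height $1$ on the time cell. Write $X=X^\circ+\xi\Theta$, where $\xi$ is the value of $X$ at the midpoint of the cell minus the average of its values at the endpoints. Under $\W$, the variable $\xi$ has law $\mathcal N(0,\delta/4)$ and is independent of $X^\circ$. Moreover, $X_T=X_T^\circ$.

Given $X^\circ$, the values of $\xi$ for which the path stays in the component during the time cell form an interval. The function $u'$ has constant sign on the component. So on this interval, \eqref{eq:path} shows that $L_\f$ is monotone in $\xi$, with
\[
|\partial_\xi L_\f|=\frac12\left|\int_0^Tu'(X_s)\Theta_s\,ds\right|\ge\frac{\lambda\delta}4 .
\]
The conditional probability that $\xi$ lies in this interval and $|L_\f|\le t$ is therefore at most $Ct\lambda^{-1}\delta^{-3/2}$.

On the event under consideration, $|\xi|\le\rho/2$. Hence $E^\circ=\{X^\circ[0,T]\subset J^{\rho/2},\ X^\circ_T\in B\}$ occurs. By independence,
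\[
\W(E^\circ)\,\W(|\xi|\le\rho/2)\le\W\left(X[0,T]\subset J^\rho,\ X_T\in B\right),
\]
and $\W(|\xi|\le\rho/2)\ge c$. Summing over the pairs, and using $\rho^{-4}\delta^{-3/2}\le C\rho^{-9}$, gives the result. \qed

\end{document}
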